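# LOCAL ANTITHETIC SAMPLING FROM A SINGLE POINT

Claude

*Autonomous unpublished manuscript*

A fold doubles a sample in $[0,1]^d$ by adjoining the image of every point under a reflection within dyadic boxes. Owen (2008) showed that a few folds improve the root mean squared error (RMSE) rate of a scrambled net. We ask what folding can do with no net at all. One uniform random point is folded $m$ times, and the integrand $f$ is averaged over the resulting $n=2^m$ points.

We find the best exponent in every dimension $d\ge2$. It is $\gamma=4/(3-(d-1)^{-1/2})$ for $d\le5$ and $\gamma=4/3+4/(3d)$ for $d\ge5$. For any $\varepsilon>0$, suitable reflections give an RMSE of $O(n^{-\gamma+\varepsilon})$ for all sufficiently smooth $f$, and no reflections give $O(n^{-\gamma-\varepsilon})$ for the exponential of the sum of the variables. Continuous mixed derivatives of order four in each variable suffice for $O(n^{-4/3+\varepsilon})$ in any fixed dimension. We also find the best exponent when each fold may compose several reflections, and for randomly shifted base 2 digital nets whose generator matrices have boundedly many ones per column.

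**1. Introduction.** Antithetic sampling [10] estimates $I=\int_{[0,1]^d}f(x)\,dx$ by evaluating $f$ at random points and at their mirror images. A single mirror affects only the constant in the Monte Carlo RMSE of $O(n^{-1/2})$. Mirrors that act within small cells can change the rate. Haber [9] placed an independent antithetic pair in each cube of a grid and obtained $O(n^{-1/2-2/d})$ for twice continuously differentiable $f$.

Owen [16] brought this idea to scrambled nets, which have RMSE $O(n^{-3/2+\varepsilon})$ for smooth $f$ [14]. His basic operation, the fold, reflects every sample point within an elementary interval of a prescribed shape and keeps both copies. A box folding scheme, made of $d$ folds, improves the rate to $O(n^{-3/2-1/d+\varepsilon})$ for doubly smooth $f$.

In these methods a grid or a net spreads the points out, and the reflections cancel a leading error term. But reflections at coarse scales also spread points out. This raises the question of whether the net is needed. Suppose that we draw one uniform point and do nothing but fold it, in base 2. How accurate can the estimate be?

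For $d=1$ one can get $O(n^{-2})$, and the point set is the van der Corput net under the affine striped matrix (ASM) scramble of [15]. Folding each variable separately gives only $O(n^{-2/d})$. To do better, each reflection must act on many variables at once, at well chosen scales.

This paper finds the best exponent. We allow each fold to compose up to $w$ reflections, the folds of [16] having $w=1$. Put $D=wd$, suppose that $D\ge2$, and let

$$
\gamma=\frac{4w}{3-\theta},\qquad
\theta=\begin{cases}(D-1)^{-1/2},&2\le D\le5,\\[2pt] 3/(D+1),&D\ge5.\end{cases}\tag{1}
$$

For $D\ge5$ this is $\gamma=\frac43(w+1/d)$. Every exponent below $\gamma$ can be attained for all sufficiently smooth $f$. No exponent above $\gamma$ can be attained even for one fixed analytic integrand. Some values follow.

| $d$ | 2 | 3 | 4 | 5 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| One point, $w=1$ | 2 | 1.745 | 1.651 | 1.6 | 1.556 | 1.5 | $4/3$ |
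| One point, $w=2$ | 3.302 | 3.111 | 3 | 2.933 | 2.889 | 2.833 | $8/3$ |
| Box folded scrambled net [16] | 2 | 1.833 | 1.75 | 1.7 | 1.667 | 1.625 | $3/2$ |

Given enough smoothness, plain folds of one point beat the classical quasi-Monte Carlo exponent 1 in every dimension. They beat the scrambled net exponent $3/2$ exactly when $d\le7$. They cannot match a box folded net once $d\ge3$, while folds with $w=2$ exceed its exponent in every dimension.

We know of no earlier study of this problem. The closest work after [16] is that of Goda [6, 7], who applies global antithetics and symmetrization to a digital net. The folded nets of [8] use a tent transformation, which is a different operation. Higher order nets [1, 2] reach the optimal RMSE exponent $r+1/2$ for mixed smoothness $r$, and we do not improve on that. Those constructions put no bound on the number of nonzero entries in a column of a generator matrix. Our results determine what is possible under such a bound: with $w$ ones per column and a random digital shift, the best exponent in base 2 is $\gamma/2$.

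The paper is organized as follows. Section 2 reviews Walsh functions. Section 3 defines folded points and relates their variance to a combinatorial quantity that we call depth. Section 4 gives an example in the square. Section 5 proves that $\gamma$ cannot be exceeded, and Section 6 constructs folds that approach it. Section 7 discusses limitations.

**2. Background and notation.** The components of $x$ are $x^1,\dots,x^d$, and $x^j=\sum_{a\ge1}x^j_{(a)}2^{-a}$ is the binary expansion. We ignore the null set on which some component is a dyadic rational. For digital nets and Walsh analysis, see [3].

2.1. *Walsh functions.* A *digit* is a pair $(j,a)$ with $1\le j\le d$ and $a\ge1$. For a finite set $A$ of digits, let

$$W_A(x)=\prod_{(j,a)\in A}(-1)^{x^j_{(a)}},\qquad \hat f(A)=\int f(x)W_A(x)\,dx.$$

The $W_A$ form an orthonormal basis of $L^2[0,1]^d$.

For any finite set $A$ of pairs $(j,a)$ with $a\ge0$, let $\mu(A)$ be the sum of all the $a$. Let $\mu_r(A)$ be the same sum with only the $r$ largest values retained for each $j$. These are the weights of Dick [1]. Both are nondecreasing under inclusion.

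2.2. *Smoothness.*

DEFINITION 1. The function $f$ is *$r$-smooth* if its partial derivatives of order at most $r$ in each variable are continuous on $[0,1]^d$. The largest of their sup norms, including that of $f$, is $\|f\|_r$.

The doubly smooth functions of [16] are the 2-smooth ones. The next lemma is a form of the known finite difference bounds on Walsh coefficients [2, 17].

LEMMA 1. *If $f$ is $r$-smooth and $H\ge1$, then*

$$\sum_{A:\ \mu_r(A)\ge H}\hat f(A)^2\le C_{r,d}\,H^{rd}\,4^{-H}\,\|f\|_r^2 .$$

PROOF. Let $B$ be a set of digits with at most $r$ in each component. Let $F_{ja}$ be the operator that composes a function with the flip of digit $(j,a)$. Then $\Delta_B=\prod_{(j,a)\in B}(1-F_{ja})/2$ is the orthogonal projection onto the span of the $W_A$ with $A\supseteq B$.

A flip moves $x^j$ by $\pm2^{-a}$, with a sign that the other flips do not affect. So $2^{|B|}\Delta_Bf(x)$ is a mixed difference of $f$ with those steps, and $|\Delta_Bf|\le2^{-\mu(B)}\|f\|_r$. Every $A$ in the sum contains such a $B$ with $\mu(B)\ge H$. At most $(s+1)^{rd}$ of the sets $B$ have $\mu(B)=s$. Therefore the sum is at most $\|f\|_r^2\sum_{s\ge H}(s+1)^{rd}4^{-s}$. □

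**3. Folded points.** For $k\ge0$, the map $\mathcal R_k$ reflects a number about the center of the dyadic interval of length $2^{-k}$ that contains it. It flips all binary digits after the $k$th. A *mirror* is a pair $(j,k)$, acting as $\mathcal R_k$ on component $j$, and $k$ is its *level*. Mirrors are commuting, measure preserving involutions.

For a finite set $E$ of mirrors, let $\mathcal T_E$ be their composition. We say that $E$ has *width* $w$ if it has at most $w$ mirrors in each component. The maps of width 1 are the base 2 reflections $\mathcal R_\kappa$ of [16]. Those of width $w$ are the compositions of at most $w$ such reflections.

DEFINITION 2. Let $E_1,\dots,E_m$ have width $w$, let $n=2^m$, and let $x\sim U[0,1]^d$. The *folded point estimate* of $I$ is

$$\hat I=\frac1n\sum_{S\subseteq\{1,\dots,m\}}f\Big(\Big(\prod_{i\in S}\mathcal T_{E_i}\Big)(x)\Big).$$

3.1. *Variance.* For a finite set $A$ of digits, let $U$ be the set of mirrors that reverse the sign of $W_A$. Thus $(j,k)\in U$ when $A$ has an odd number of digits $(j,a)$ with $a>k$. This is a bijection between finite sets of digits and finite sets of mirrors. Its inverse is

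$$A(U)=\{(j,a): a\ge1\text{ and exactly one of }(j,a-1),\,(j,a)\text{ is in }U\}.$$

A *run* of $U$ is a maximal set of consecutive levels $l,\dots,l'$ in one component. It contributes the digit $l'+1$ to $A(U)$, and also the digit $l$ if $l>0$. Different runs contribute different digits.

DEFINITION 3. A *design* of width $w$ is a finite list of sets of mirrors of width $w$, called its *rows*. A finite set $U$ of mirrors is *null* if it meets every row in an even number of mirrors. The *$p$-depth* of the design is the least value of $\mu_p(U)$ over nonempty null sets $U$.

LEMMA 2. *For $f\in L^2$, the estimate $\hat I$ is unbiased, and its variance is*

$$V(\hat I)=\sum_{U\ne\varnothing\ \mathrm{null}}\hat f(A(U))^2,\tag{2}$$

*where the null sets are those of the design $E_1,\dots,E_m$.*

PROOF. As a function of $x$, $\hat I$ is obtained from $f$ by applying the operators $g\mapsto(g+g\circ\mathcal T_{E_i})/2$ in turn. Operator $i$ fixes $W_{A(U)}$ if $|U\cap E_i|$ is even and annihilates it otherwise. Now apply Parseval's identity. □

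3.2. *From depth to rate.* An isolated mirror of level $k\ge1$ contributes two digits near $k$, so one expects the weight of $A(U)$ to be about twice that of $U$. This can fail when $U$ has long runs. We prevent the failure by stretching a fixed design.

LEMMA 3. *Suppose that a design of width $w$ has $K$ rows and $p$-depth $L\ge1$. Then for every $m\ge1$ there are $m$ folds of width $w$ such that*

$$V(\hat I)^{1/2}\le C\,\|f\|_{2p}\,m^{pd}\,n^{-2L/K}$$

*for all $2p$-smooth $f$, where $C$ does not depend on $m$ or $f$.*

PROOF. Let the rows be $E_1,\dots,E_K$, and let $\ell\ge2$. Take the folds

$$E_{io}=\{(j,k\ell+o):(j,k)\in E_i\},\qquad 1\le i\le K,\quad 1\le o<\ell,\tag{3}$$

together with the singletons $\{(j,k\ell)\}$ for $1\le j\le d$ and $0\le k\le L$. Let $U$ be a nonempty null set of this list. It contains none of the singleton mirrors. We claim that $\mu_{2p}(A(U))\ge2\ell L$.

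If $U$ has a level above $L\ell$, then the run containing it starts above $L\ell$. The two digits of that run prove the claim.

Otherwise choose $o$ so that $U_o=\{(j,k):(j,k\ell+o)\in U\}$ is nonempty. Then $U_o$ is null for the original design. For each $(j,k)\in U_o$, some run of $U$ in component $j$ lies strictly between $k\ell$ and $(k+1)\ell$, and it contributes two digits above $k\ell$. Hence $\mu_{2p}(A(U))\ge2\ell\mu_p(U_o)\ge2\ell L$.

We have used $K(\ell-1)+d(L+1)$ folds. Given a large $m$, take the largest $\ell$ for which this is at most $m$, so that $\ell=m/K+O(1)$. Choose the remaining folds arbitrarily, since they can only remove terms from (2). Lemmas 1 and 2 give the bound. Small $m$ are absorbed into $C$. □

**4. An example in the square.** Let $d=2$ and take the $m$ reflections $\{(1,k),(2,m-1-k)\}$ for $0\le k<m$. Reflections of this form define the monomial nets of [16]. There they are applied to a whole net, at a quadratic cost in base 2. Here we apply them to one point.

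Let $U$ be nonempty and null. By symmetry, suppose that it has a run $l,\dots,l'$ in component 1. The digits of that run sum to $l+l'+1$, which exceeds $2m$ if $l\ge m$. If $l<m$, then $(2,m-1-l)\in U$, and the run containing that mirror starts no lower than $m-1-l'$. Its digits sum to at least $(m-1-l')+(m-l)$. In either case $\mu_2(A(U))\ge2m$.

By Lemmas 1 and 2, the RMSE is $O(n^{-2}(\log n)^2)$ for doubly smooth $f$. So in the square, one folded point matches the exponent of a box folded scrambled net. The example works by pairing each coarse mirror with a fine one. For $d\ge3$ there are too few fine mirrors to go around.

**5. A lower bound on the variance.** In this section and the next, $D=wd\ge2$, and $\theta$ and $\gamma$ are given by (1). We show that every design has a null set of small weight. The proof marks rows one at a time, as in peeling decoders for sparse codes [11]. It then adds up prices, in the manner of the dual feasible functions used in bin packing [4].

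LEMMA 4. *There is a nondecreasing function $\phi:[0,1]\to[0,\infty)$ such that:*

(i) $\phi(t_1)+\dots+\phi(t_s)\ge\phi(t)$ *whenever $s\ge1$ and* $t_1+\dots+t_s\ge t$;

(ii) $\phi(1-h)+(D-1)\phi(h)\le D$ *for* $0\le h\le1/2$;

(iii) $\int_0^1\phi(t)\,dt=(3-\theta)/2$.

PROOF. For $D\ge5$, take $\phi(t)=\lceil2t\rceil D/(D+1)$. All three properties are immediate.

For $D\le4$ we have $D-1=\theta^{-2}$. For $0\le h\le1/2$, put

$$
\begin{aligned}
\phi(h)&=\max\{1-\theta+2\theta h,\ 1-\theta^2+2\theta^3h\},\\
\phi(1-h)&=D-(D-1)\phi(h)=\min\{1+(1-2h)/\theta,\ 2-2\theta h\}.
\end{aligned}
$$

Both formulas give $\phi(1/2)=1$. The function is nondecreasing, and (ii) holds with equality. Because $0<\theta\le1$ and $1-\theta^2\le2(1-\theta)$, the formulas also give

$$1-\theta+2\theta t\le\phi(t)\le2(1-\theta)+2\theta t,\qquad0\le t\le1.$$

This proves (i) for $s\ge2$, and monotonicity proves it for $s=1$.

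The two lines defining $\phi(h)$ meet at $h=1/(2+2\theta)$, and $\int_0^{1/2}(1-\phi)=\theta^2/(2+2\theta)$. Since $\phi(h)+\phi(1-h)=2+(D-2)(1-\phi(h))$,

$$\int_0^1\phi=1+\frac{1-\theta^2}{\theta^2}\cdot\frac{\theta^2}{2+2\theta}=\frac{3-\theta}2.\qquad\square$$

THEOREM 1. *Every design of width $w$ with $K$ rows has a nonempty null set $U$ with $\mu(U)\le\gamma K/2$.*

PROOF. Let $L$ be the least value of $\mu(U)$ over nonempty null sets. It is finite because some mirror is in no row. We may suppose that $L\ge1$. For a mirror $c$ of level $k$, write $z(c)=k/L$.

Start with all rows unmarked. Suppose that some mirror $c$ lies in exactly one unmarked row $v$, and that

$$z(c)+\sum_{u\ni c,\ u\ne v}h(u)<1/2 .$$

Then mark $v$, define $h(v)$ to be the left side, and call $c$ the *parent* of $v$. Repeat until no such mirror remains. Put $h(v)=1/2$ for the rows that are never marked. A mirror is the parent of at most one row.

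For each marked row $v$ there is a set $U_v$ of parents that meets $v$ an odd number of times, meets every other row an even number of times, and has $\mu(U_v)\le Lh(v)$. This follows by induction: take the symmetric difference of $\{c\}$, where $c$ is the parent of $v$, and the sets $U_u$ for the other rows $u$ containing $c$.

For $c\in v$, put $t(c,v)=1-h(v)$ if $c$ is the parent of $v$, and $t(c,v)=h(v)$ otherwise. We claim that every mirror $c$ satisfies

$$z(c)+\sum_{v\ni c}t(c,v)\ge1.\tag{4}$$

For a parent, equality holds by the definition of $h$. Suppose that $c$ is not a parent. If it lies in two or more unmarked rows, then (4) is clear. If it lies in exactly one, then (4) holds because the marking has stopped. If all of its rows are marked, then the symmetric difference of $\{c\}$ and the sets $U_v$ with $v\ni c$ is null. That set contains $c$, so its weight is at least $L$, which gives (4).

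By (4), a mirror $c$ of level below $L$ lies in at least one row, and by Lemma 4(i) it has $\sum_{v\ni c}\phi(t(c,v))\ge\phi(1-z(c))$. A row $v$ has at most $D$ mirrors, so $\sum_{c\in v}\phi(t(c,v))\le D$ by Lemma 4(ii). Summing in both orders, and using the monotonicity of $\phi$,

$$DK\ge d\sum_{k=0}^{L-1}\phi(1-k/L)\ge dL\,\frac{3-\theta}2 .$$

Therefore $L\le2wK/(3-\theta)=\gamma K/2$. □

THEOREM 2. *Let $f(x)=\exp(x^1+\dots+x^d)$. For any $m$ folds of width $w$, fixed or chosen at random independently of $x$,*

$$V(\hat I)^{1/2}\ge n^{-\gamma}\,2^{-5d(1+\sqrt{\gamma m})}=n^{-\gamma-o(1)}.$$

PROOF. By conditioning, we may take the folds to be fixed. The binary digits of a uniform point are independent, and $f$ is a product of functions of single digits. Hence

$$|\hat f(A)|=I\prod_{(j,a)\in A}\tanh(2^{-a-1})\ge2^{-\mu(A)-2|A|},\tag{5}$$

because $I\ge1$ and $\tanh y\ge y/2$ on $[0,1]$.

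Take $U$ from Theorem 1, so that $2\mu(U)\le\gamma m$. If $U$ has $s$ mirrors in one component, then $s(s-1)\le2\mu(U)$. Thus $|U|\le d(1+\sqrt{\gamma m})$. The set $A=A(U)$ has $|A|\le2|U|$ and $\mu(A)\le2\mu(U)+|U|$. Now (5) gives $|\hat f(A)|\ge2^{-\gamma m-5|U|}$, and the result follows from (2). □

For this integrand, (2) is a version of the Walsh figure of merit of [13].

**6. Folds that approach the best exponent.** By Lemma 3, it remains to build deep designs with few rows. We treat the coarse levels separately, so that the smoothness required does not grow with $d$.

6.1. *Coarse levels.* The design here is a random sparse parity check matrix with its bad words removed, following the method of Gallager [5]. We write $(B)_s=B(B-1)\cdots(B-s+1)$.

LEMMA 5. *Fix $d$, $p\ge1$ and $\eta>0$. For all large $T$ there is a design of width 1, with at most $(2+\eta)T+O(1)$ rows and using only levels below $T$, such that every nonempty null set $U$ of mirrors with levels below $T$ has $\mu_p(U)\ge pT$.*

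PROOF. Take $B=\lceil(2+\eta)T\rceil$ rows, and give each of the $dT$ mirrors two ends. Independently for each $j$, place the $2T$ ends from component $j$ in distinct rows, uniformly at random. The mirrors are then the edges of a multigraph on the rows. A nonempty null set has all degrees even, so it contains a cycle.

Call a cycle $U$ *bad* if $\mu_p(U)<pT$. We show that the expected number of bad cycles is $O(1)$. That is enough, because for each bad cycle we can add a row consisting of one of its mirrors, which excludes that mirror from all null sets.

For a bad cycle, let $a_j$ be its $p$th largest level in component $j$, or 0 if it has fewer than $p$ mirrors there. Then $\sum_ja_j<T$, and all but at most $pd$ of its mirrors satisfy $k<a_j$. Round each $a_j$ up to a multiple of $\lceil\eta T/(4d)\rceil$. For large $T$, the set $\{(j,k):k<a_j\}$ becomes one of $O(1)$ sets $P$, each with $|P|\le(1+\eta/3)T$.

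Fix $P$. A cycle of length $s$ with $i\le pd$ mirrors outside $P$ is described by a sequence of distinct mirrors, each with a direction. There are at most $2^s\binom si(dT)^i(|P|)_{s-i}$ such sequences.

Each of the $s$ junctions of the cycle requires two specified ends to share a row. This is impossible if they belong to the same component. Otherwise, reveal the components in order, so that each junction prescribes the row of its later end. If $s_j$ ends are prescribed in component $j$, then the probability of the cycle is at most $\prod_j1/(B)_{s_j}\le1/(B)_s$.

For large $T$ we have $s\le|P|+pd\le B-T$, so $(B)_s\ge(B)_{s-i}T^i$. Also $(|P|)_{s-i}/(B)_{s-i}\le(|P|/B)^{s-i}$. The expected count for $P$ is therefore at most

$$\sum_{i=0}^{pd}(2d)^i\sum_{s\ge i}\binom si\Big(\frac{2+2\eta/3}{2+\eta}\Big)^{s-i},$$

which is finite and does not depend on $T$. □

6.2. *A covering problem.* For the other levels we reverse the proof of Theorem 1. Each row will offer one slot of size $1-h$ and $D-1$ slots of size $h$, for some $h\le1/2$. A mirror at relative level $z$ will take slots whose sizes total at least $t=1-z$. The next lemma solves the continuous version of this problem.

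LEMMA 6. *There are a measure $\nu$ on $[0,1/2]$ of mass $(3-\theta)/(2D)$, and a randomized rule that assigns to each $t\in[0,1]$ a list of one or two sizes with total at least $t$, having the following property. When $t\sim U[0,1]$, the expected counting measure of the list is*

$$\sigma=\bar\nu+(D-1)\nu,$$

*where $\bar\nu$ is the image of $\nu$ under $h\mapsto1-h$.*

PROOF. For $D=2$, let $\nu$ be Lebesgue measure and use the list $(t)$.

For $D\ge5$, put $u_1=1/(D-1)$ and $u_2=(7-4u_1)/(D+1)\le1$. Let $\nu$ have density $u_1$ on $[0,1/3]$ and $u_2$ on $[1/3,1/2]$. Its mass is $3/(2D+2)$, as required. The rule is:

- if $t\le1/2$, use $(t)$;
- if $1/2<t\le2/3$, use $(t)$ with probability $u_2$, and otherwise $(t-1/6,\,t-1/6)$;
- if $t>2/3$, use $(t)$ with probability $u_1$, and otherwise $(t/2,\,t/2)$.

The sizes have density $1+2(1-u_2)+4(1-u_1)=(D-1)u_2$ on $[1/3,1/2]$. They have densities $1$, $u_2$ and $u_1$ on $[0,1/3]$, $[1/2,2/3]$ and $[2/3,1]$. This is $\sigma$.

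For $D=3,4$ we have $1/2<\theta<1$. We first split $y\sim U[0,1]$ as $y_1+y_2$. With probability $(1-\theta)^2/\theta^2$, take $(y_1,y_2)=(\theta y,(1-\theta)y)$. With the remaining probability $(2\theta-1)/\theta^2$, take

$$
(y_1,y_2)=\begin{cases}(y,\,0),&y\le\theta,\\ (\theta s,\ \theta-(2\theta-1)s),&y=\theta+(1-\theta)s,\ 0<s\le1.\end{cases}
$$

In either case $y_1$ is uniform on $[0,\theta]$. The variable $y_2$ has density $(1-\theta)/\theta^2$ on both $[0,1-\theta]$ and $[1-\theta,\theta]$, and an atom of mass $2-1/\theta$ at 0. The expected counting measure of the pair thus has density $\theta^{-2}$ on $[0,\theta]$, plus that atom.

Now let $b=1/(2+2\theta)$, so that $1/2-\theta b=b$. Let $\omega=(1-\theta)(2-1/\theta)/2$. Give $\nu$ density $\theta^2$ on $[0,b]$, density 1 on $[b,1/2]$, and an atom of mass $\omega/D$ at $1/2$. Then $D$ times its mass is $(1+\theta^{-2})\theta/2+\omega=(3-\theta)/2$. The measure $\sigma$ has densities

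$$1,\quad\theta^{-2},\quad1,\quad\theta^2\qquad\text{on}\qquad[0,b],\quad[b,\tfrac12],\quad[\tfrac12,1-b],\quad[1-b,1],$$

and an atom of mass $\omega$ at $1/2$.

If $t\le1-b$, use $(t)$. If $t>1-b$, use $(t)$ with probability $\theta^2$. Otherwise write $t=1-by$ and use $(1/2-by_1,\,1/2-by_2)$. Pairs occur with probability $(1-\theta^2)b$. They contribute density $\theta^{-2}-1$ on $[b,1/2]$ and the atom $\omega$. The single sizes contribute the rest of $\sigma$. □

6.3. *The designs.*

THEOREM 3. *For every integer $p\ge1$ and every $\varepsilon>0$, there is a design of width $w$ with $K$ rows and $p$-depth $L\ge1$ such that*

$$K/L\le2/\gamma+2/p+\varepsilon .$$

PROOF. Let $q>2p$ be an integer, and let $N_0$ be a large multiple of $pq$.

*Rounding.* Round every size in Lemma 6 up to a multiple of $1/q$. A row of parameter $h$ has $w$ slots for each component. One of its $D$ slots has the rounded size $1-h$, and the others have the rounded size $h$. There are finitely many kinds of rows, and

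$$\text{any two slots of one row have total size at most }1+2/q.\tag{6}$$

For each kind, arising from a set $J$ of values of $h$, and for each $j$, take $\lceil N_0\nu(J)\rceil$ rows with the distinguished slot in component $j$. This uses $dN_0(3-\theta)/(2D)+O(1)=2N_0/\gamma+O(1)$ rows. Here and below, $O(1)$ does not depend on $N_0$. With $J_i=((i-1)/q,\,i/q]$, every component has at least $N_0\sigma(J_i)$ slots of size $i/q$.

For $1\le i\le q$, each component has $N_0/q$ mirrors with $1-k/N_0\in J_i$. Give them rounded lists, in the proportions that the rule of Lemma 6 produces when $t\in J_i$, with the counts rounded to adjacent integers. Each such list has a total that is a multiple of $1/q$ and exceeds $(i-1)/q$. The total is therefore at least $1-k/N_0$.

The demand for each size exceeds the supply by at most $O(1)$. We meet any shortfall with $O(1)$ further rows that have one slot each. Every mirror of level $k<N_0$ now holds one or two slots of its own component, and no slot is held twice.

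*Removing short cycles.* View the mirrors that hold two slots as the edges of a multigraph on the rows, with loops allowed. Free groups are residually finite [12], meaning that every nonidentity element has a nonidentity image in some finite group. So there is a finite group $G$ with an element $g_c$ for each edge $c$, such that no nonempty reduced word of length at most $p$ in the $g_c^{\pm1}$ is the identity.

Replace every row, slot and mirror by copies indexed by $g\in G$. If $c$ held one slot $\xi$, then $(c,g)$ holds $(\xi,g)$. If $c$ held $\xi$ and $\xi'$, then $(c,g)$ holds $(\xi,g)$ and $(\xi',gg_c)$. A cycle in the new multigraph spells a reduced word equal to the identity. Hence there are no cycles of length at most $p$, and in particular no loops.

Put $N=|G|N_0$, and assign the levels $k|G|,\dots,(k+1)|G|-1$ to the copies of a mirror of level $k$. Let each row consist of the mirrors that hold its slots. This is a design of width $w$ that satisfies (6). In it, a mirror of level $k<N$ holds slots of total size at least $1-k/N$. Finally, adjoin the rows of Lemma 5 with $T=N/p$. The number of rows satisfies

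$$K/N\le2/\gamma+(2+\eta)/p+O(1/N_0).\tag{7}$$

*Depth.* Let $U$ be nonempty and null. If it has a level of $N$ or more, then $\mu_p(U)\ge N$. If it has levels below $T$, then those mirrors form a null set for the rows from Lemma 5, and $\mu_p(U)\ge pT=N$. So suppose that all of its levels are in $[T,N)$. If $|U|\ge p$, then again $\mu_p(U)\ge N$.

It remains to treat $|U|<p$, where $\mu_p(U)=\mu(U)$. Add a root vertex to the multigraph, and view a mirror that holds one slot as an edge from its row to the root. In the subgraph $U$ every row has even degree, and so the root does too. Thus $U$ contains a cycle. Being short, the cycle passes through the root.

The cycle consists of $s$ rows and $s+1$ mirrors, for some $s<p$. Let their levels be $k_0,\dots,k_s$. These mirrors hold exactly two slots in each of the $s$ rows, and no others. By (6),

$$\sum_{i=0}^s(1-k_i/N)\le s(1+2/q),$$

and so $\mu(U)\ge\sum_ik_i\ge(1-2p/q)N$.

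We have shown that $L\ge(1-2p/q)N$. In (7), take $\eta$ small, $q$ large, and then $N_0$ large. □

THEOREM 4. *Let $wd\ge2$, let $r\ge2$ be even, and let $\alpha<(1/\gamma+2/r)^{-1}$. For every $m\ge1$ there are $m$ folds of width $w$ such that*

$$V(\hat I)^{1/2}\le C\,\|f\|_r\,n^{-\alpha}$$

*for all $r$-smooth $f$, where $C$ depends only on $d$, $w$, $r$ and $\alpha$. For $w=1$, the conclusion also holds with any $\alpha<1$ when $r=2$, and with any $\alpha<4/3$ when $r=4$.*

PROOF. The first statement follows from Theorem 3 and Lemma 3 with $p=r/2$.

For $r=2$, Lemma 5 with $p=1$ gives a design with $(2+\eta)T+O(1)$ rows and 1-depth at least $T$.

For $r=4$, take the design of Lemma 5 with $p=2$, and add the rows $\{(1,k),\dots,(d,k)\}$ for $T\le k<2T$. A null set that has a level below $T$, or a level of $2T$ or more, has $\mu_2\ge2T$. Any other nonempty null set has at least two mirrors of level $T$ or more. So this design has $(3+\eta)T+O(1)$ rows and 2-depth at least $2T$.

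In both cases apply Lemma 3 with $\eta$ small and $T$ large. □

Letting $r$ grow, Theorems 2 and 4 show that $\gamma$ is the supremum of the exponents that folded points of width $w$ can attain for all infinitely differentiable $f$.

6.4. *Sparse digital nets.* Call a digital net in base 2 *$w$-sparse* if every column of each of its $d$ generator matrices has at most $w$ ones. The matrices have $m$ columns and any number of rows.

COROLLARY 1. *Let $wd\ge2$. Under a uniform random digital shift, every $w$-sparse net has RMSE at least $n^{-\gamma/2}2^{-3d(1+\sqrt{\gamma m})}$ for the integrand of Theorem 2. For every integer $p\ge1$ and $\alpha<(2/\gamma+2/p)^{-1}$, there are $w$-sparse nets with RMSE $O(n^{-\alpha})$ for all $p$-smooth $f$.*

PROOF. Identify the digit $(j,a)$ with the mirror $(j,a-1)$. The ones in column $i$ of the $d$ matrices then form row $i$ of a design of width $w$. As in Lemma 2, the variance is the sum of $\hat f(A)^2$ over the nonempty sets $A$ identified with null sets $U$. Now $|A|=|U|$ and $\mu(A)=\mu(U)+|U|$, so the proof of Theorem 2 gives the lower bound.

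For the upper bound, take a design from Theorem 3 and use the $K\ell$ rows (3) with $0\le o<\ell$, where $\ell=\lfloor m/K\rfloor$. Choose the remaining columns arbitrarily, subject to sparsity. A nonempty null set has some nonempty null $U_o$, so its weight $\mu_p$ is at least $\ell L$. Lemma 1 then gives every exponent below $L/K$. □

In base 2, the ASM scramble of [15] replaces the digits of each component by their partial sums modulo 2 and applies a random digital shift. It turns a flip of the digit $(j,a)$ into the mirror $(j,a-1)$. The folded points of width $w$ are therefore exactly the ASM scrambles of $w$-sparse nets. On this class of nets, ASM scrambling doubles the best exponent available from a digital shift.

**7. Discussion.** Reflections are usually a finishing step applied to a good point set. We have seen that they can also generate the point set, with a rate that does not deteriorate to zero in high dimensions. Plain folds of one point do not give good nets in the usual sense when $d\ge3$. If a folded point is a $(q,m,d)$-net in base 2, then the Walsh function from Theorem 1 forces $q>(1-\gamma/2)m-d$, and $\gamma<2$ for $w=1$ and $d\ge3$.

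The results are asymptotic. The constant in Theorem 4 depends on $d$ and may be very large, the constructions are not extensible in $m$, and we make no claim about practical sample sizes. The best exponent for a fixed smoothness $r$ is not determined in general. For doubly smooth $f$, $w=1$ and $d\ge3$, we have only placed it between 1 and $\gamma$. We have not treated bases other than 2.

The lower bound uses the uniform distribution of the starting point, which is also what makes the estimate unbiased. A specially chosen start can do better. For $d=1$, the folds $\mathcal R_0,\dots,\mathcal R_{m-1}$ applied to a suitable point produce the composite two point Gauss rule, whose error is $O(n^{-4})$ for 4-smooth $f$. It would be interesting to know whether a special starting point can raise the exponent for $d\ge3$.
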